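# DIVERGENCE NEIGHBORHOODS, RISK SPECTRA, AND LOSSES THEY CANNOT TELL APART

Claude

*Autonomous unpublished manuscript*

**Abstract**

The φ-divergence neighborhoods of a nominal distribution assign to a loss a worst-case expectation at every radius. This spectrum of risk values has been likened to the CVaR spectrum, which determines the law of the loss. We show that a divergence spectrum need not determine the law, and we locate two thresholds for the failure. Among losses with finitely many values, the law is determined if φ is Hölder continuous at 0 of every order below 1, as it is for Kullback-Leibler divergence. In contrast, every Cressie-Read divergence with exponent in (0,1) can be modified so that two losses on five states have different laws and the same spectrum. The modification is arbitrarily small on any prescribed bounded range of densities, although it has an affine piece beyond that range.

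Among bounded losses, and for φ with positive, piecewise continuous second derivative on $[0,\infty)$, the law is determined if the total variation of $1/\varphi''$ is at most $1/\varphi''(0)$. This bound is sharp. If the curvature of Pearson's function is divided by $k$ beyond a density level $B\ge1$, all bounded laws are determined exactly when $k\le2$. The bound remains sharp for infinitely differentiable, strongly convex φ, for which a continuum of laws can share one spectrum.

**Keywords:** *distributional robustness, φ-divergences, divergence neighborhoods, parent measures of risk, conditional value-at-risk, isospectral laws.*

## 1 Spectra of risk

A decision maker who distrusts a nominal distribution $P_0$ can evaluate a loss $X$ by its worst expectation over a neighborhood of $P_0$. For a φ-divergence and a radius $\beta>0$, that value is

$$\mathcal R_\beta(X)=\sup\{\,E[QX]\mid Q\ge0,\ E[Q]=1,\ E[\varphi(Q)]\le\beta\,\},\tag{1.1}$$

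with expectations taken under $P_0$. Throughout, losses are bounded and φ is *admissible*, meaning that

$$\varphi\text{ is finite, convex and continuous on }[0,\infty),\quad\min\varphi=0,\quad\operatorname{argmin}\varphi=\{1\}.\tag{1.2}$$

These are the conditions under which φ-divergences enter Rockafellar's theory of stochastic divergences [9, Example 4.8].

The right radius is seldom known, so it is natural to consult the whole function $\beta\mapsto\mathcal R_\beta(X)$. Following [9, Section 4], we call this the *spectrum* of $X$. That paper points to parallels with the spectrum of conditional value-at-risk, and shows that the CVaR spectrum itself comes from a stochastic divergence.

How far do the parallels go? The CVaR spectrum loses no information about the law of $X$, because differentiating $(1-\alpha)\mathrm{CVaR}_\alpha(X)$ recovers the quantiles. Every law-invariant measure of risk is therefore a function of it. We ask whether the same is true of (1.1). Call two losses *isospectral* if their values in (1.1) agree for all $\beta>0$. Say that φ *determines* a class of laws if isospectral losses with laws in that class always have the same law.

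Some positive answers are known. Kullback-Leibler divergence gives the entropic value-at-risk of Ahmadi-Javid [1], whose spectrum encodes the moment generating function. Pearson's divergence gives the second-moment risk measures of Krokhmal [8], which can be inverted by conjugacy. The general families (1.1) were developed by Dommel and Pichler [5], and their relation to parent functionals has been taken further by Grechuk, Malandii, Rockafellar and Uryasev [6]. Assa, Lin and Wang [2] treat an inverse problem of similar spirit, for a curve that compares CVaR with value-at-risk. We know of no earlier example of different isospectral laws for an admissible φ.

Finiteness in (1.2) matters here. If φ were symmetric about 1, and hence infinite beyond 2, the substitution $Q\mapsto2-Q$ would make $X$ and $2E[X]-X$ isospectral. An admissible φ has no such symmetry.

Section 2 converts the question into one about the parent measure of risk. Section 3 stays with finitely many states, as in [9], and finds a threshold in the behavior of φ at 0. Section 4 passes to general bounded losses and finds a second threshold, in the variation of the curvature of φ. Section 5 shows that the second kind of failure survives smoothing and traces it to the zeros of a Laplace transform.

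## 2 Comparing spectra through the parent measure of risk

The parent of the family (1.1) and the conjugate of φ are

$$\mathcal R(X)=\sup_{Q\ge0,\ E[Q]=1}E[QX-\varphi(Q)],\qquad v(x)=\sup_{q\ge0}\{xq-\varphi(q)\}.$$

The function $v$ is convex, nondecreasing and finite near 0, with $v\ge-\varphi(0)$, $v(0)=0$ and $v'(0)=1$. Fenchel's inequality gives

$$\mathcal R(X)\le C+E[v(X-C)]\quad\text{for every }C.\tag{2.1}$$

We call $C$ *optimal* for $X$ when equality holds. This is so if $Q=v'(X-C)$ is defined, bounded and of mean 1.

If $X$ has finitely many values, an optimal $C$ always exists. Indeed, conditioning $Q$ on $X$ reduces the matter to a finite state space, where it is the regret formula of [9, Section 4]. That formula goes back to the optimized certainty equivalent of Ben-Tal and Teboulle [3].

**Proposition 2.1** (a test for equality of spectra)**.** *Losses $X$ and $Y$ are isospectral if and only if $\mathcal R(\tau X)=\mathcal R(\tau Y)$ for all $\tau>0$. In that case $E[X]=E[Y]$, and*

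$$E[v(\tau X-C)]\le E[v(\tau Y-C)]\quad\text{whenever }C\text{ is optimal for }\tau X.\tag{2.2}$$

**Proof.** The definitions give $\mathcal R(\tau X)=\sup_{\beta>0}\{\tau\mathcal R_\beta(X)-\beta\}$. The spectrum is bounded, concave and nondecreasing, so this inverts to $\mathcal R_\beta(X)=\inf_{\tau>0}[\beta+\mathcal R(\tau X)]/\tau$, as in [9, Theorem 4.1]. That proves the equivalence.

The mean is recovered from $E[X]\le\mathcal R(\tau X)/\tau\le E[v(\tau X)]/\tau$ as $\tau\searrow0$. Finally, (2.2) is (2.1) for $\tau Y$. □

For many familiar divergences, small values of τ already settle the question.

**Proposition 2.2** (determination through moments)**.** *If $v$ is infinitely differentiable near 0 and $v^{(j)}(0)\ne0$ for all $j\ge1$, then φ determines the bounded laws.*

**Proof.** Suppose $X$ and $Y$ have different laws. Let $j$ be the first order at which their moments differ, and label them so that $c=v^{(j)}(0)(E[X^j]-E[Y^j])>0$. For small τ, the intermediate value theorem gives $C=O(\tau)$ with $E[v'(\tau X-C)]=1$. Taylor's formula then yields

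$$E[v(\tau X-C)]-E[v(\tau Y-C)]=c\tau^j/j!+O(\tau^{j+1})>0,$$

so (2.2) fails. □

This covers the Cressie-Read functions [4] with exponent $\theta\in(0,1]$, which are specified by $\varphi''(q)=q^{\theta-2}$. For $\theta<1$ they have $v'(x)=(1-(1-\theta)x)^{-1/(1-\theta)}$, and $\theta=1/2$ is the Hellinger case. For $\theta=1$, the Kullback-Leibler case, $v'(x)=e^x$. The argument relies on infinitely many derivatives, however, and we will see that for $\theta<1$ its conclusion is fragile.

## 3 What can be hidden on finitely many states

**Theorem 3.1** (determination of finitely supported laws)**.** *If two finitely valued losses are isospectral and have different laws, there exist $c>0$ and $\theta\in(0,1)$ with*

$$\varphi(0)-\varphi(q)\ge cq^\theta\quad\text{for all small }q>0.\tag{3.1}$$

*In particular, φ determines the finitely supported laws if $\varphi(0)-\varphi(q)=O(q^\theta)$ as $q\searrow0$ for every $\theta<1$.*

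**Proof.** Put

$$g(t)=v(-t)+\varphi(0)=\sup_{q\ge0}\{\varphi(0)-\varphi(q)-tq\}.$$

This function is nonnegative and nonincreasing, and $g(t)\ge\varphi(0)-t$. It tends to 0 at ∞ by the continuity of φ at 0.

Consider the largest value to which the two laws give different probabilities. Label the losses so that $X$ has the greater probability there, by an amount $\delta>0$. Subtract a common constant to make $\max X=0$, and let $p$ be the probability that $X=0$. Write the value in question as $-d_1$, and choose $d_2>d_1$ so that $Y$ has no value in $(-d_2,-d_1)$.

Since $v$ has slopes at most 1 on $(-\infty,0]$, each $\tau X$ has an optimal $C=-s$ with $s\ge0$. Every such $s$ satisfies

$$0\ge\mathcal R(\tau X)\ge-s+pv(s)-\varphi(0)\ge s-p\varphi(2/p)-\varphi(0).$$

Thus $s\le K$ for a constant $K$ independent of τ. The set Γ of these pairs $(\tau,s)$ is closed in $[0,\infty)\times[0,K]$, and its section at each τ is a nonempty interval. Hence Γ is connected.

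Add $\varphi(0)$ to both sides of (2.2) and cancel the common terms, which are finite. What remains implies

$$\delta\,g(\tau d_1-s)\le g(\tau d_2-s)\quad\text{for }(\tau,s)\in\Gamma.\tag{3.2}$$

If $d_1=0$, the left side is at least $\delta\varphi(0)>0$, while the right side tends to 0 as $\tau\to\infty$. So $d_1>0$.

The function $\tau d_1-s$ vanishes at $(0,0)\in\Gamma$ and is unbounded above on Γ, so it takes every value $t>0$. At such a point $\tau d_2-s\ge\rho t$, where $\rho=d_2/d_1>1$. Therefore

$$g(\rho t)\ge\delta g(t)\quad\text{for all }t>0.$$

Iterating from $t_0=\varphi(0)/2$, where $g$ is positive, gives $g(t)\ge c_1t^{-\nu}$ for $t\ge t_0$, with some $c_1,\nu>0$.

By conjugacy, $\varphi(0)-\varphi(q)=\inf_t\{g(t)+tq\}$. For $q\le1$, the expression in braces is at least $\varphi(0)/2$ when $t\le t_0$. When $t\ge t_0$ it is at least a positive multiple of $q^{\nu/(\nu+1)}$. This proves (3.1). □

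The theorem applies whenever $\varphi'(0)$ is finite. It also applies whenever $\varphi'$ is locally Lipschitz on $(0,\infty)$ with $\varphi''(q)=O(1/q)$ near 0. So for Cressie-Read exponents $\theta\ge1$, no bounded relative change in curvature can spoil the determination of finitely supported laws. For every exponent in $(0,1)$ the situation is different.

**Theorem 3.2** (isospectral losses on five states)**.** *Let $\theta\in(0,1)$, $\varepsilon>0$ and $M>1$. There is an admissible φ of superlinear growth, with $\varphi'$ locally Lipschitz on $(0,\infty)$ and*

$$|q^{2-\theta}\varphi''(q)-1|\le\varepsilon\quad\text{for almost every }q\in(0,M),\tag{3.3}$$

*for which two losses on a five-state probability space are isospectral and have different laws.*

**Proof.** We build $v$ first. Let $\nu=\theta/(1-\theta)$ and $r>1$. Define $u$ on $(0,\infty)$ by

$$u''(t)=\gamma r^{-j(\nu+2)}\ \text{ for }r^j<t<r^{j+1},\ j\in\mathbb Z,\qquad u(\infty)=u'(\infty)=0,$$

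with γ chosen to make $u'(1)=-1$. Then

$$u(rt)=r^{-\nu}u(t).\tag{3.4}$$

Choose $t_1\le1/r$ with $-u'(t_1)\ge M$, and set $v(x)=u(1-x)-u(1)$ for $x\le1-t_1$. Continue $v$ differentiably up to $x=1$ with a positive constant second derivative. At $x=1$ let the slope jump up to $1/p$, for a small $p>0$ to be chosen below, and beyond that let $v''=1$.

This $v$ is finite and bounded below, with $v(0)=0$ and $v'(0)=1$. It is strongly convex on bounded intervals, and its subgradients fill $(0,\infty)$. Its conjugate φ is therefore admissible and superlinear, with $\varphi'$ locally Lipschitz on $(0,\infty)$.

As $r\searrow1$, both $t^{\nu+2}u''(t)/(\nu+1)$ and $-t^{\nu+1}u'(t)$ tend uniformly to 1. Since $\varphi''(q)=1/u''(t)$ at $q=-u'(t)<M$, the function $(\nu+1)\varphi$ satisfies (3.3) for $r$ near 1. Fix such an $r$. The factor $\nu+1$ only rescales the radii, so we continue with φ.

Give the five states the probabilities $p,\ p_1/2,\ p_1/2,\ p_2/2,\ p_2/2$, where $p_2=r^\nu p_1$. Take

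$$X=-(0,\ 1-\delta,\ 1+\delta,\ r,\ r),\qquad Y=-(0,\ 1,\ 1,\ r-r\delta,\ r+r\delta).$$

Here $\delta>0$ is small enough that $\alpha=1+\delta$ is less than $\alpha'=r(1-\delta)$. For $Z=X$ or $Y$, let $s$ minimize the convex function $J_Z(s)=-s+E[v(s+\tau Z)]$. We claim that, for small $p$ and δ,

$$\min\{1,\tau\alpha\}\le s\le\min\{1,\tau\alpha'\}\quad\text{for all }\tau>0.\tag{3.5}$$

The jump to slope $1/p$ ensures $s\le1$. On $[1-r,1]$ we have $0<c\le v''\le L$, with constants independent of $p$ and δ. Using left derivatives at 1, we get

$$\begin{aligned}J_Z'(\tau\alpha)&\le\tau\,[\,L(p\alpha+2\delta)-cp_2(\alpha'-\alpha)\,]&&\text{if }\tau\alpha\le1,\\ J_Z'(\tau\alpha')&\ge\tau\,[\,cp_1(\alpha'-\alpha)-2Lr\delta\,]&&\text{if }\tau\alpha'\le1.\end{aligned}$$

For small $p$ and δ, the first bracket is negative and the second is positive. Also $J_Z'(1)$ decreases with τ, so it stays negative when $\tau\alpha>1$. This proves (3.5).

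We next show that $J_X(s)=J_Y(s)$ for every $s$ satisfying (3.5).

If $\tau\alpha>1$, then $s=1$. On the last four states we have $v(1+\tau Z)=u(-\tau Z)-u(1)$, because $-\tau Z\ge1/r$. By (3.4), for either loss the terms $u(-\tau Z)$ contribute

$$p_1\big[u(\tau)+\tfrac12u(\tau-\tau\delta)+\tfrac12u(\tau+\tau\delta)\big].$$

If $\tau\alpha\le1$, put $b=1-s\ge0$, so that $b+\tau\alpha\le1\le b+\tau\alpha'$. It follows that

$$b+\tau(1-\delta)\ge(b+\tau\alpha')/r\ge1/r,\qquad b+\tau r\alpha\le r(b+\tau\alpha)\le r.$$

Thus the arguments $b-\tau Z$ of $u$ lie in $[1/r,1]$ on states two and three, and in $[1,r]$ on states four and five. Since $u$ is quadratic on each of these intervals,

$$J_X(s)-J_Y(s)=\tfrac12\tau^2\delta^2\gamma\,(p_1r^{\nu+2}-p_2r^2)=0.$$

The functions $J_X$ and $J_Y$ agree at the minimizers of both, so their minima agree. Proposition 2.1 finishes the proof. □

**Example 3.3** (integer data)**.** *For a suitable admissible φ, the following losses are isospectral:*

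$$P_0=\tfrac1{49}(1,8,8,16,16),\qquad X=(16,10,8,2,2),\qquad Y=(16,9,9,4,0).$$

*Their CVaR values at level $40/49$ are $96/9$ and $88/9$.*

**Detail.** Take $r=2$, $\nu=1$, $t_1=1/2$ and $p=1/49$ in the construction of $v$, with $v''=3/4$ on $(-1,0)$ and $v''=6$ on $(0,1)$. By coherency we may work with $Z=(X-16)/8$ and $Z=(Y-16)/8$. These have the same mean, and both satisfy

$$6E[(1+Z)_+]=\tfrac34E[(1+Z)_-],\qquad 3E[(1+Z)_+^2]+\tfrac38E[(1+Z)_-^2]=\frac{720}{64\cdot49}.$$

The first equation shows that $s=\min\{\tau,1\}$ minimizes $J_Z$. The second gives equal minima for $\tau\le1$. The identity $u(2t)=u(t)/2$ gives equal minima for $\tau\ge1$. □

For these divergences, then, no formula can express CVaR in terms of the values $\mathcal R_\beta(X)$, even on a fixed five-state space.

## 4 Bounded losses and the curvature of φ

We now leave finite state spaces and allow every bounded law. New failures appear among divergences that Theorem 3.1 clears on finite spaces.

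**Definition 4.1** (Pearson type)**.** *An admissible φ is of Pearson type if it is $C^1$ on $[0,\infty)$, its second derivative is positive and continuous apart from finitely many jumps, $\varphi''(0)=1$, and $1/\varphi''$ has finite total variation.*

The condition $\varphi''(0)=1$ only fixes the scale of the radii. For such φ let $w(y)=v(\varphi'(0)+y)+\varphi(0)$. Then $w$ vanishes for $y\le0$, and on $[0,\infty)$ its derivative is the inverse of $\varphi'-\varphi'(0)$. Hence $w''(y)=1/\varphi''(w'(y))$, and

$$w(y)=\tfrac12y_+^2+\tfrac12\int(y-t)_+^2\,m(dt)\tag{4.1}$$

for a signed measure $m$ on $(0,\infty)$. Its norm $\|m\|$ is the total variation of $1/\varphi''$.

Write $G_X(a)=\frac12E[(X-a)_+^2]$ and $\pi_X(a)=E[(X-a)_+]$. Each of these functions determines the law of $X$. Put

$$H_X(a,\lambda)=\lambda a+\lambda^2E\Big[w\Big(\frac{X-a}\lambda\Big)\Big]=\lambda a+G_X(a)+\int G_X(a+\lambda t)\,m(dt).$$

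For each $\lambda>0$ there is a unique minimizing $a$, and it depends continuously on λ. It is characterized by $E[w'((X-a)/\lambda)]=1$, that is, by

$$\lambda=\pi_X(a)+\int\pi_X(a+\lambda t)\,m(dt).\tag{4.2}$$

Conversely, every $a$ with $G_X(a)>0$ is the minimizer for some λ, because $E[w'((X-a)/\lambda)]$ runs continuously from ∞ to 0 as λ increases.

Substituting $C=a/\lambda-\varphi'(0)$ in (2.1) gives

$$F_X(\lambda):=\min_aH_X(a,\lambda)=\lambda^2\big[\mathcal R(X/\lambda)+\varphi(0)+\varphi'(0)\big].$$

In particular $F_X(0+)=0$. By the envelope theorem,

$$F_X'(\lambda)=a-\int t\,\pi_X(a+\lambda t)\,m(dt)\quad\text{for the }a\text{ in (4.2)}.\tag{4.3}$$

Thus $X$ and $Y$ are isospectral if and only if $F_X=F_Y$, or equivalently $F_X'=F_Y'$.

**Theorem 4.2** (determination under small variation)**.** *If φ is of Pearson type and the total variation of $1/\varphi''$ is at most 1, then φ determines the bounded laws.*

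**Proof.** Let $X$ and $Y$ be isospectral and put $\Delta=G_X-G_Y$. This function is continuous and vanishes far to the right. It is constant far to the left, because the means agree.

Suppose $\Delta\not\equiv0$, and let $a$ be the largest point at which $|\Delta|$ attains its maximum. Label the losses so that $\Delta(a)>0$. Then $G_X(a)>0$, so $a$ minimizes $H_X(\cdot,\lambda)$ for some λ. Consequently

$$F_X(\lambda)-F_Y(\lambda)\ge H_X(a,\lambda)-H_Y(a,\lambda)=\Delta(a)+\int\Delta(a+\lambda t)\,m(dt).$$

The right side is positive, since $\|m\|\le1$ and $|\Delta(a+\lambda t)|<\Delta(a)$ for every $t>0$. This is a contradiction. □

The constant 1 cannot be raised. It is exact for the simplest departures from Pearson's function $\frac12(q-1)^2$, however far out they occur.

**Theorem 4.3** (an exact threshold)**.** *For $B\ge1$ and $k>0$, let φ be the admissible $C^1$ function with $\varphi''=1$ on $[0,B)$ and $\varphi''=1/k$ on $(B,\infty)$. Then φ determines the bounded laws if and only if $k\le2$.*

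**Proof.** Here $m$ is a point mass of weight $\mu=k-1$ at $B$, so Theorem 4.2 covers $k\le2$. Assume from now on that $\mu>1$.

*Laws as curves.* Associate with $X$ the plane curve $\Gamma_X$ consisting of the points

$$(U(x),V(x))=\big(x+B\pi_X(x),\ x-\mu B\pi_X(x)\big),\qquad x\in\mathbb R.$$

The inverse relations are $x=(\mu U+V)/k$ and $\pi_X=(U-V)/(kB)$. Let $\kappa=(B-1)/(1+\mu B)$.

A curve $U=\Phi(V)$ arises in this way from a bounded law if Φ is convex, equals $V$ for $V\ge0$, and has slope $-\kappa$ for very negative $V$. Indeed, $x$ then increases from $-\infty$ to ∞ along the curve, and

$$\pi'=\frac{\Phi'-1}{B(1+\mu\Phi')}$$

increases from $-1$ to 0, with both values attained on half-lines. So $-\pi'$ is the survival function of a bounded law.

*The spectrum from the curve.* With $c=a+B\lambda$, equation (4.2) says that $U(a)=V(c)$. If $h$ is this common value, (4.3) says that $F_X'(\lambda)=h-B\lambda$. A solution of (4.2) thus corresponds to a pair of points $(h,V)$ and $(U,h)$ on $\Gamma_X$ with

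$$kB\lambda=\mu U-V+(1-\mu)h.$$

It suffices to construct two different curves which, for each $h$, offer the same set of values $\mu U-V$.

*Two interlacing polygons.* Choose $1<\rho<\sigma$ with $\rho\sigma=\mu$, and set

$$h_n=-\rho^{-n}-\sigma^{-n},\qquad P_n=(h_n,h_{n-1}),\qquad n\in\mathbb Z.$$

For $i=1,2$, let $T_i$ be the function on $(-\infty,0]$ whose graph joins the successive points $P_n$ with $n\equiv i\pmod2$, and let $T_i(0)=0$.

The slope from $P_n$ to $P_{n+2}$ is the average of ρ and σ with weights $\rho^{-n}(1-\rho^{-2})$ and $\sigma^{-n}(1-\sigma^{-2})$. It decreases strictly with $n$. So each $T_i$ is concave, has slopes between ρ and σ, and has a corner at each of its points $P_n$.

Since $h_{n-1}+\mu h_{n+1}=(\rho+\sigma)h_n$, the linear map

$$(U,V)\mapsto\big(((\rho+\sigma)U-V)/\mu,\ U\big)$$

sends $P_n$ to $P_{n+1}$. It therefore interchanges the two graphs, which gives

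$$\mu T_i^{-1}(h)-T_i(h)=(\rho+\sigma)h-T_1(h)-T_2(h)\quad\text{for }i=1,2.\tag{4.4}$$

*Completing the curves.* Let $\Gamma_i$ come down the ray $U=V\ge0$, follow $V=T_i(U)$ from $U=0$ to $U=-1$, and then drop vertically. If $B=1$, the vertical part continues forever. If $B>1$, it stops on the graph of

$$S_i(U)=\mu T_i^{-1}(U)-A(U+2),\qquad-1\le U\le0,\qquad A=\sigma+1/\kappa.$$

The curve then follows that graph to $(0,-2A)$ and continues downward along the ray with $dU/dV=-\kappa$.

The function $S_i$ is convex with slopes at most $-1/\kappa$, and $S_i(-1)\le-\sigma\le T_i(-1)$. In both cases, therefore, $\Gamma_i$ is the graph of a function Φ of the required kind. The two laws differ because the curves have different corners.

It remains to compare the values $\mu U-V$. Necessarily $h\ge-1$.

- For $h\ge0$, the relevant points on the two curves are identical.
- For $-1<h<0$, we have $U=T_i^{-1}(h)$, while $V$ is $T_i(h)$ or, if $B>1$, possibly $S_i(h)$. The resulting values are (4.4) and $A(h+2)$, neither of which depends on $i$.
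- For $h=-1$, the values fill the interval between those two, or the half-line starting at the first when $B=1$.

The two laws are isospectral. □

## 5 Smooth divergences and deformations of a law

The construction just given uses a jump in $\varphi''$, but the jump is not the cause of the failure. The number $k=2$ is where the zeros of $1+(k-1)e^{-B\zeta}$ cross into the right half of the complex plane. Such zeros produce isospectral laws for smooth φ as well.

**Theorem 5.1** (a continuum of isospectral laws)**.** *Let φ be admissible and $C^\infty$ on $[0,\infty)$. Suppose that $\varphi''$ is positive, equals 1 on $[0,B]$ for some $B>1$, and is constant near ∞. If*

$$\int_0^\infty e^{-\zeta\varphi'(q)}\,dq=0\quad\text{for some }\zeta\text{ with }\operatorname{Re}\zeta>0,\tag{5.1}$$

*then a continuum of different bounded laws have the same spectrum.*

The linear part of the proof uses the classical link between Volterra equations and zeros of transforms; see [7, Chapter 2]. We need Wiener's lemma in the following form. If $b\in L^1(\mathbb R)$ and its Fourier transform never equals $-1$, then $\eta\mapsto\eta+b*\eta$ has an inverse of the same form, with an $L^1$ kernel.

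**Proof.** The measure in (4.1) now has a smooth density $m(t)$ with compact support in $[B,\infty)$. Substituting $y=\varphi'(q)+1$ and integrating by parts turns (5.1) into

$$1+\int e^{-\zeta t}m(t)\,dt=0.\tag{5.2}$$

*Choice of a law to deform.* For small $p>0$, define $\ell_*$ by $p\,w'(1/\ell_*)=1$. Then $\ell_*\to0$ as $p\to0$. Consider the entire function

$$\Sigma(z)=1+\int(1-\ell_*t)^{z+1}m(t)\,dt.$$

As $p\to0$, $\Sigma(\zeta/\ell_*)$ converges locally uniformly to the left side of (5.2), which is not identically zero. By Hurwitz's theorem we can fix $p$ so that Σ has a zero $z_0$ with $\operatorname{Re}z_0>2$. Its zeros are countable, so we can also fix $\gamma\in(2,\operatorname{Re}z_0)$ with no zero on the line $\operatorname{Re}z=\gamma$.

Let $X=-D$, where $D$ has mass $p$ at 0 and otherwise a smooth positive density ϱ on $[0,2]$. Put $f_0(x)=E[(x-D)_+]$. By concentrating ϱ near 0, we arrange that $f_0(1)>1/B$. Write $F=F_X$.

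With $a=-x$, equations (4.2) and (4.3) become

$$\begin{aligned}f(x)+\int f(x-\lambda(x)t)\,m(t)\,dt-\lambda(x)&=0,\\ x+\int t\,f(x-\lambda(x)t)\,m(t)\,dt+F'(\lambda(x))&=0,\end{aligned}\tag{5.3}$$

where $f=0$ on $(-\infty,0]$. They hold for $f=f_0$ and a function $\lambda=\lambda_0$. We seek other solutions while keeping $F$ fixed.

The ratio $\ell=\lambda_0(x)/x$ solves

$$p\,w'(1/\ell)+x\int_0^1w'((1-u)/\ell)\,\varrho(xu)\,du=1.\tag{5.4}$$

The left side is smooth for $x\in[0,2]$ and $\ell>0$, and its ℓ-derivative is negative. So $\lambda_0(x)/x$ is smooth and positive on $[0,2]$, with value $\ell_*$ at 0. Implicit differentiation of $E[w'((x-D)/\lambda_0)]=1$ gives $\lambda_0'>0$.

With $\ell=\lambda/x$, the integrals in (5.3) can be written as

$$\int t^jf(x-\lambda t)\,m(t)\,dt=\int_0^1\frac{(1-u)^j}{\ell^{\,j+1}}\,m\Big(\frac{1-u}\ell\Big)f(xu)\,du,\qquad j=0,1.\tag{5.5}$$

The kernels here are smooth in $(\ell,u)$. In particular, the second equation in (5.3) shows that $F'$ is smooth on $[0,\lambda_0(2)]$ and vanishes at 0.

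*Linearization.* Let $\mathcal Z_\gamma$ be the Banach space of $C^2$ functions on $(0,1]$ with finite norm

$$\|\eta\|=\max_{j\le2}\ \sup_x\ x^{-\gamma}\,|(x\partial_x)^j\eta(x)|.$$

Substitute $f=f_0+\eta$ and $\lambda=\lambda_0+\xi$ in (5.3). The left sides define a $C^1$ map Ψ from a neighborhood of 0 in $\mathcal Z_\gamma^2$ into $\mathcal Z_\gamma^2$.

To see this, divide both equations by $x$ and regard $f/x$ and $\lambda/x$ as the unknowns. Their perturbations lie in $\mathcal Z_{\gamma-1}$, which is an ideal in the Banach algebra $\mathcal Z_0$. By (5.5) and the smoothness of $F'(\lambda)/\lambda$, the only operations involved are products, substitution into smooth functions, and averages of dilations $\eta(x)\mapsto\eta(xu)$ with $u\le1$. Those dilations have norm at most 1.

The derivative $\Psi'(0)$ has components

$$g_1=\eta(x)+\int\eta(x-\lambda_0t)\,m(t)\,dt+b_1\xi,\qquad g_2=\int t\,\eta(x-\lambda_0t)\,m(t)\,dt+b_2\xi,$$

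where $b_1$ and $b_2$ are the λ-derivatives of the left sides of (5.3). The function $b_1$ equals ℓ times the ℓ-derivative in (5.4), so it is smooth and negative on $[0,1]$. Differentiating the second equation of (5.3) along the original solution gives $b_1=\lambda_0'b_2$. Therefore $g_1-\lambda_0'g_2=\mathcal A\eta$, where

$$\mathcal A\eta(x)=\eta(x)+\int(1-\lambda_0't)\,\eta(x-\lambda_0t)\,m(t)\,dt=\eta(x)+\int_0^1K(x,u)\,\eta(xu)\,du,$$

and $K$ is smooth on $[0,1]^2$.

*The operator $\mathcal A$ has a bounded right inverse and a nonzero kernel.* Let $\mathcal A_0$ be the operator with kernel $K(0,u)$, acting on the analogue of $\mathcal Z_\gamma$ over $(0,\infty)$. It sends $x^z$ to $\Sigma(z)x^z$. In the variable $\log x$, after division by $x^\gamma$, it is the identity plus an $L^1$ convolution. By the choice of γ and Wiener's lemma, it is invertible.

Take a smooth cutoff χ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Let $\mathcal A_\delta$ have the kernel

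$$K(0,u)+\chi(x/\delta)\,[K(x,u)-K(0,u)].$$

Then $\|\mathcal A_\delta-\mathcal A_0\|=O(\delta)$, so for small δ the inverses $\mathcal A_\delta^{-1}$ exist and are uniformly bounded. For any $g\in\mathcal Z_\gamma$, the function $\mathcal A_\delta^{-1}(\chi(\cdot/\delta)g)$ solves $\mathcal A\eta=g$ on $(0,\delta]$.

Next let $\omega(x)=\operatorname{Re}\,(x/\delta)^{z_0}$, which satisfies $\mathcal A_0\omega=0$ pointwise. The function $(\mathcal A_\delta-\mathcal A_0)\omega$ vanishes beyond $2\delta$ and has norm $O(\delta^{1-\gamma})$. Hence

$$\eta_*=\omega-\mathcal A_\delta^{-1}(\mathcal A_\delta-\mathcal A_0)\omega$$

solves $\mathcal A\eta_*=0$ on $(0,\delta]$ and has finite norm there. Moreover $\eta_*(\delta)=1+O(\delta)\ne0$.

Fix such a δ. On $[\delta,1]$, the equation $\mathcal A\eta=g$ is a Volterra equation of the second kind with smooth kernel. Solutions therefore continue uniquely to $C^2$ solutions on $(0,1]$, with bounded linear dependence on the data. This proves both assertions about $\mathcal A$. Since $b_1$ does not vanish, both hold for $\Psi'(0)$ too.

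*Return to probability laws.* The implicit function theorem now gives a $C^1$ curve of solutions $(f_\varepsilon,\lambda_\varepsilon)$ of (5.3) on $(0,1]$, with $f_\varepsilon=f_0+\varepsilon\eta_*+o(\varepsilon)$. Because $\gamma>2$, for small ε we have $f_\varepsilon''=\varrho+O(\varepsilon)>0$ and $f_\varepsilon'(0+)=p$.

Choose $x_1<1$ with $f_0(x_1)>x_1/B$. The ratio $f_0(x)/x$ is nondecreasing, and $m$ vanishes below $B$. So on a neighborhood of $[x_1,\infty)$ the original solution satisfies $\lambda_0=f_0$ and $F'(f_0(x))=-x$. In particular, $F'$ is strictly decreasing on the corresponding range of λ.

For small ε we also have $B\lambda_\varepsilon(x)>x$ on $[x_1,1]$. There (5.3) reduces to $f_\varepsilon=\lambda_\varepsilon$ and $F'(\lambda_\varepsilon(x))=-x$, which forces $f_\varepsilon=\lambda_\varepsilon=f_0$.

We can therefore extend both functions by $f_0$ beyond 1, and (5.3) holds for all $x>0$. The extended $f_\varepsilon$ is convex and equals $E[(x-D_\varepsilon)_+]$ for a random variable $D_\varepsilon$ in $[0,2]$. Since $\lambda_\varepsilon$ takes every positive value, (4.2) and (4.3) give $F'_{-D_\varepsilon}=F'$. Thus all the losses $-D_\varepsilon$ are isospectral. They have a continuum of different laws, because $f_\varepsilon(\delta)$ is continuous and nonconstant in ε. □

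**Example 5.2** (sharpness among smooth divergences)**.** *For every $B>1$ and $k>2$ there is a strongly convex $C^\infty$ function φ of Pearson type, equal to $\frac12(q-1)^2$ on $[0,B]$, such that $1/\varphi''$ has total variation $k-1$ and a continuum of bounded laws share one spectrum.*

**Detail.** In (4.1) take $m$ to be $k-1$ times a smooth probability density supported in $[B,B+\varepsilon]$. Define φ by $\varphi'=(w')^{-1}-1$ and $\varphi(1)=0$. As $\varepsilon\to0$, the left side of (5.2) converges locally uniformly to $1+(k-1)e^{-B\zeta}$. This limit vanishes at $\zeta=[\log(k-1)+i\pi]/B$, which has positive real part. By Hurwitz's theorem, (5.1) holds for small ε. □

These results do not classify all admissible φ. In particular, the function in Theorem 3.2 has an affine piece, and we have not settled whether a strictly convex φ can fail on a finite state space. Nor have we settled whether condition (5.1) is necessary for failure within the class of Theorem 5.1.
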